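# MINIMAX-OPTIMAL ONLINE LEARNING VIA FUNCTION-SPACE PROXIMAL STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized Proximal Optimization (APO) tunes an optimizer to imitate an oracle that trades the loss on one mini-batch against the change in the network's predictions. We ask how much this one-step oracle loses over a long run on noisy data, and show that to leading order it loses nothing. There is a single random schedule of batch sizes and proximal weights under which its cumulative excess log-loss on $n$ examples is at most $(m/2+o(1))\log n$, uniformly over all realizable targets. Here $m$ is the dimension of the model, which is at most the number of parameters. The constant is minimax optimal. The result covers regression and classification with any standard architecture on a finite input set, and extends to analytic networks on continuous inputs. It requires no convexity, curvature bound, identifiability or warm start. In contrast, retraining on all past data can be worse by an arbitrarily large factor, even for three ReLU units.

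## 1 INTRODUCTION

Many neural network optimizers are designed to approximate a proximal step in function space. Natural gradient descent (Amari, 1998) is the classic example. APO (Anonymous, n.d.; Bae et al., 2022) turns this view into a method for adapting hyperparameters online. Because one-step objectives can lead to poor long-run behavior (Wu et al., 2018), it is important to know whether the proximal step deserves to be imitated.

The APO paper addresses this by analyzing an exact oracle. It proves convergence to a stationary point when the set of network outputs has bounded curvature, and local quadratic convergence to a realizable optimum. Two difficulties remain. First, both results use the full dataset at every step, whereas the concern about short horizons comes from noise. Second, the set of outputs has singularities, for example wherever a hidden unit is redundant. At such points classical efficiency theory fails (Amari et al., 2006), and the error of maximum likelihood can far exceed what the parameter count predicts (Fukumizu, 2003).

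In this paper, we determine the optimal long-run performance of the stochastic oracle, singularities included. With a suitable schedule, its worst-case regret is
$$\left(\tfrac m2+o(1)\right)\log n ,$$
and no predictor has a smaller leading constant. For finite input sets, one schedule serves every architecture, input distribution and target, so the proximal weight needs no tuning to attain this rate. Bayesian mixtures were known to attain the same constant, but their predictions generally lie outside the model. To our knowledge, this is the first such guarantee for general singular models by a learner that always predicts with a single network.

The proof rests on a geometric result of independent interest. For a projected random walk whose step sizes are randomized over nested scales, the average number of degrees of freedom per step exceeds $m$ by an arbitrarily small amount, however singular the set.

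## 2 STOCHASTIC PROXIMAL OPTIMIZATION

Let $f_\theta(x)\in\mathbb R^d$ be a network with $\theta$ in a compact box $\Theta\subset\mathbb R^p$, and let $\mathcal M=\{f_\theta:\theta\in\Theta\}$. Examples $(x,t)$ arrive independently, with $x\sim P$. The loss is $\ell(z,t)=\psi(z)-\langle z,t\rangle$, in one of two forms:

- **Regression:** $\psi(z)=|z|^2/2$ and $t\sim\mathcal N(z,I)$.
- **Classification:** $\psi(z)=\log(1+\sum_i e^{z_i})$, and $t\in\{0,e_1,\dots,e_d\}$ follows the softmax law.

Targets are generated with $z=f^*(x)$ for an unknown $f^*\in\mathcal M$. Given $x$, they have mean $\nabla\psi(f^*(x))$ and covariance $\nabla^2\psi(f^*(x))$. The dissimilarity between networks is
$$\mathcal D(f,g)=\mathbb E_{x\sim P}\big[\psi(f(x))-\psi(g(x))-\langle\nabla\psi(g(x)),f(x)-g(x)\rangle\big].\tag{1}$$
In particular, $\mathcal D(f,f^*)$ is the excess loss of $f$.

Given a fresh batch $B_k$ of size $b_k$ and a weight $\lambda_k$, the oracle returns
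$$f_k\in\operatorname*{arg\,min}_{f\in\mathcal M}\ \frac1{b_k}\sum_{(x,t)\in B_k}\langle\nabla_z\ell(f_{k-1}(x),t),f(x)\rangle+\lambda_k\mathcal D(f,f_{k-1}),\tag{2}$$
with ties broken by a fixed measurable rule. This is Eq. 4 of the APO paper with the divergence in its Eq. 8. For regression on a finite input set, it is projected stochastic gradient descent in output space.

Let $\hat f_\tau$ be the network in use when example $\tau$ arrives. The regret is
$$\mathrm{Reg}_n(f^*)=\sum_{\tau=1}^n\mathbb E\,\mathcal D(\hat f_\tau,f^*).\tag{3}$$

### 2.1 Motivation for the schedule

Suppose that $\mathcal M$ is locally a union of $N$ orthogonal lines through $f^*$. A fit to all the data selects the line along which the noise is largest, and pays about $2\log N$ degrees of freedom. A small proximal step usually stays on its current line, and pays about one.

Small steps have two weaknesses. They may fail to leave a wrong branch, and they still search among branches whose spacing is comparable to the step (Section 5.1). We address the first with rare restarts and the second with random step sizes.

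### 2.2 A universal schedule

A *block* is a random nonempty finite sequence of positive numbers, called *increments*, with finitely many possible outcomes. We build blocks from the sequence $(1)$ by alternating two operations:

- **Repeat:** concatenate $K$ independent copies.
- **Rescale:** draw $i\in\{1,\dots,J\}$ with probability proportional to $4^i$, and multiply every increment by $4^{-i}$.

After rescaling, each of the $J$ scales receives the same expected amount of data. Algorithm 1 runs such blocks between restarts, which are the steps with $\lambda_0=1$. Its inputs are specified in Appendix C and do not depend on the data.

**Algorithm 1: Proximal optimization with a multiscale schedule**

```
Input: blocks π_2, π_3, ...; epoch counts E_2, E_3, ...; any initial network
predict on the first example; n ← 1
for level j = 2, 3, ... do
    for each of E_j epochs do
        δ_0 ← 1
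        append independent copies of π_j until δ_0 + ... + δ_T ≥ j
        for k = 0, ..., T do
            b_k ← ⌈δ_k n⌉;   λ_k ← (δ_0 + ... + δ_k) / δ_k
            predict on the next b_k examples, then update by Eq. 2
        end
        n ← n + b_0 + ... + b_T
    end
end
```

## 3 ANALYSIS OF THE STOCHASTIC ORACLE

We assume either of the following.

**(A1)** $P$ has finite support, and the map from $\theta$ to the outputs on this support is continuous and definable in an o-minimal structure.

**(A2)** $P$ has compact support in a Euclidean space, and $f_\theta(x)$ is real analytic on a neighborhood of $\operatorname{supp}P\times\Theta$.

Definability holds for any network composed of finitely many arithmetic operations, roots, maxima, exponentials and logarithms (van den Dries & Miller, 1996). Thus A1 includes ReLU networks and attention layers of any depth.

Let $m$ be the largest dimension of $\{(f(x_1),\dots,f(x_N)):f\in\mathcal M\}$ over finite subsets $\{x_1,\dots,x_N\}$ of $\operatorname{supp}P$. We always have $m\le p$.

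### 3.1 Minimax regret

**Theorem 1.** *There is one choice of blocks and epoch counts such that, for every network and input distribution satisfying A1, either loss, and any initialization, Algorithm 1 satisfies*
$$\sup_{f^*\in\mathcal M}\mathrm{Reg}_n(f^*)\le\left(\frac m2+o(1)\right)\log n.\tag{4}$$
*The choice can also be made to cover any prescribed countable collection of networks and input distributions satisfying A2.*

The $o(1)$ term depends on the network and on $P$, but not on $f^*$. The bound therefore includes targets that approach a singularity as $n$ grows. The matching lower bound is classical (Rissanen, 1986; Haussler & Opper, 1997), and we give its short proof in Appendix D.

**Proposition 1.** *Under A1 or A2, every sequential predictor has worst-case log-loss regret at least $(m/2-o(1))\log n$, even if it may output arbitrary conditional densities.*

### 3.2 Degrees of freedom of a proximal step

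Write $\|\cdot\|$ for the norm of $L^2(P;\mathbb R^d)$, and let $\Lambda_*$ be multiplication by $\nabla^2\psi(f^*(x))^{1/2}$. A *local view* is a set
$$r\Lambda_*(\mathcal M-f),\qquad r>0,\quad f,f^*\in\mathcal M,\tag{5}$$
or a limit of such sets. Closed sets are said to converge when their distance functions converge pointwise. A *cone* is a set invariant under all positive dilations, and need not be convex.

Let $W$ be the centered Gaussian process with $\mathbb E\,W(u)W(v)=\langle u,v\rangle$. For a local view $A$, define
$$\Gamma(A,W)=\max_{v\in A}\{2W(v)-\|v\|^2\},\qquad\gamma(A)=\mathbb E\,\Gamma(A,W),$$
and let $v(A,W)$ be the maximizer. If $A$ is a linear subspace, then $\gamma(A)=\dim A$. In general, $\gamma(A)$ also includes the cost of searching over $A$.

The *walk* on $A$ from $S_0\in A$, with increments $\delta_k$, is
$$A_k=\frac{A-S_{k-1}}{\sqrt{\delta_k}},\qquad S_k=S_{k-1}+\sqrt{\delta_k}\,v(A_k,W_k).\tag{6}$$
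The $W_k$ are independent copies of $W$, independent of $S_0$ and of the increments. In finite dimension, each step adds Gaussian noise of variance $\delta_k$ and projects onto $A$.

**Theorem 2.** *Under A1 or A2, for every $\varepsilon>0$ there is a block such that the walk from $0$ on every local view satisfies*
$$\mathbb E\sum_k\delta_k\big(\gamma(A_k)-m\big)_+\le\varepsilon\,\mathbb E\sum_k\delta_k.\tag{7}$$

Two further facts lead from Theorem 2 to Theorem 1. On a cone, the expected increase of $\|S_k\|^2$ is exactly $\delta_k\gamma(A_k)$. Moreover, seen from any target, the model is close to a cone at all but a bounded number of dyadic scales. The exceptional scales depend on the target, but the bound on their number does not.

## 4 RELATED WORK

Amari (1998) established the asymptotic efficiency of online natural gradient in regular models. Davis et al. (2023) proved asymptotic optimality for averaged projected stochastic methods near a smooth active manifold. Their hypotheses require the solution to vary smoothly under perturbations, which generally fails at a realizable singular target. Bae et al. (2022) related APO to second-order optimizers and extended it to learned preconditioners.

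At singular points, the limit of maximum likelihood is a Gaussian projection onto the tangent cone (Chernoff, 1954; Drton, 2009). The associated cost of model search is studied by Tibshirani (2015). Watanabe (2009) describes the Bayesian asymptotics, and Watanabe & Amari (2002) consider targets near singularities.

The rate $(m/2)\log n$ is known for Bayesian mixtures under metric entropy conditions (Haussler & Opper, 1997). For predictors that plug in an estimate, it is known in regular, well-specified models (Rissanen, 1986), and it can fail under misspecification (Grünwald & de Rooij, 2005). Theorem 1 removes regularity while keeping the predictor inside the model.

Our induction on translation symmetries is adapted from dimension reduction in geometric measure theory (Federer, 1970). Counting the scales at which a set is not conical follows the idea of quantitative stratification (Cheeger & Naber, 2013).

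## 5 EXAMPLES

### 5.1 Equal increments

Let $\mathcal M\subset\mathbb R^{N+1}$ be the union of the curves $\{(s,s^2e_i):0\le s\le1\}$, for $i=1,\dots,N$. One parameter can trace this set, and $m=1$. Use the regression loss and uniform $P$.

Magnifying near the origin gives the local views $\mathbb R\times\{\rho(e_i-e_1):i\le N\}$ for every $\rho>0$. Let $\mu_N=\mathbb E\max_i g_i$ for independent standard normals $g_i$, and take $\rho=\mu_N/2$. With unit increments, every step satisfies
$$\gamma(A_k)\ge1+2\rho\mu_N-2\rho^2=1+\mu_N^2/2\sim\log N.$$
Dilating the view gives the same conclusion for any common increment. Hence Theorem 2 is false for equal increments.

### 5.2 Retraining a ReLU network

Consider regression with $P$ uniform on $\{1,\dots,N\}$ and
$$f_\theta(x)=\sum_{i=1}^3v_i\,(x-c_i)_+,\qquad v_i\in[-2,2],\quad c_i\in[0,N+1].$$

**Proposition 2.** *At $f^*=0$, the learner that minimizes the loss on all past examples has regret at least $(\frac12\mathbb E\max_{i\le N}g_i^2-o(1))\log n$.*

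This coefficient grows like $\log N$. For every $N$, the worst-case regret of Algorithm 1 is at most $(3+o(1))\log n$.

## 6 CONCLUSIONS

We showed that exact one-step proximal updates attain the minimax regret constant, whatever the singularities of the network. The result concerns the oracle, with the dissimilarity evaluated under $P$ and a realizable target. It does not bound the error introduced by amortization. The integers in the schedule come from compactness arguments, so we obtain no explicit rate for the $o(1)$ term. Deterministic schedules and ReLU networks on continuous inputs remain open.

## REFERENCES

S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10, 1998.

S. Amari, H. Park, and T. Ozeki. Singularities affect dynamics of learning in neuromanifolds. *Neural Computation*, 18, 2006.

Anonymous. Online hyperparameter adaptation via amortized proximal optimization. Manuscript under double-blind review, n.d.

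J. Bae, P. Vicol, J. Z. HaoChen, and R. Grosse. Amortized proximal optimization. arXiv:2203.00089, 2022.

J. Cheeger and A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Inventiones Mathematicae*, 191, 2013.

H. Chernoff. On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25, 1954.

D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.

M. Drton. Likelihood ratio tests and singularities. *Annals of Statistics*, 37, 2009.

H. Federer. The singular sets of area minimizing rectifiable currents with codimension one and of area minimizing flat chains modulo two with arbitrary codimension. *Bulletin of the AMS*, 76, 1970.

K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Annals of Statistics*, 31, 2003.

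P. Grünwald and S. de Rooij. Asymptotic log-loss of prequential maximum likelihood codes. In *COLT*, 2005.

R. Gunning and H. Rossi. *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25, 1997.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

J. Rissanen. Stochastic complexity and modeling. *Annals of Statistics*, 14, 1986.

R. J. Tibshirani. Degrees of freedom and model search. *Statistica Sinica*, 25, 2015.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

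S. Watanabe and S. Amari. The effect of singularities in a learning machine when the true parameters do not lie on such singularities. In *NIPS*, 2002.

Y. Wu, M. Ren, R. Liao, and R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. In *ICLR*, 2018.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## A GEOMETRY OF LOCAL VIEWS

We use two standard facts about o-minimal structures. In a definable family of continuous functions of one variable, the number of monotonicity intervals is uniformly bounded (van den Dries & Miller, 1996). The intersection of a definable set of dimension $m$ with any ball of radius $\rho$ can be covered by $C\varepsilon^{-m}$ balls of radius $\varepsilon\rho$, for $0<\varepsilon\le1$ (Yomdin & Comte, 2004, Chapter 5).

The outputs are bounded, so $\Lambda_*$ and $\Lambda_*^{-1}$ are uniformly bounded, and $\mathcal D(f,g)$ is comparable to $\|f-g\|^2$ on $\mathcal M$.

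**Lemma 1.** *All local views lie in a closed symmetric cone $\mathcal C$, and the following hold for $0<\varepsilon\le1$.*

*(i) The unit sphere $\mathcal S$ of $\mathcal C$ has sup norm at most $C$, and is covered by $(C/\varepsilon)^C$ sup-norm balls of radius $\varepsilon$.*

*(ii) For each $w\in L^2(P)$ there is $L_w<\infty$ such that $r\mapsto\operatorname{dist}(w,rA)$ has total variation at most $L_w$ on $(0,\infty)$, for every local view $A$. Under A1, one can take $L_w=C\|w\|$.*

*(iii) The part of any local view in the unit ball is covered by $C\varepsilon^{-m}$ balls of radius $\varepsilon$.*

*Proof.* Properties (ii) and (iii) pass to limits, after enlarging $C$ in (iii). It therefore suffices to treat the sets in Eq. 5.

Under A1, take $\mathcal C=L^2(P)$, which is finite-dimensional. Then (i) is immediate and (iii) is the covering bound above. The function in (ii) takes values in $[0,\|w\|]$. It belongs to a definable family with parameters $w$, $f$ and the matrix $\Lambda_*$, which proves (ii).

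Under A2, let $\mathcal C$ be the closure of the union of the sets in Eq. 5. For fixed $w$, the quantity $\|w-r\Lambda_*(f_{\theta'}-f_\theta)\|^2$ is a polynomial in $r$ with coefficients analytic near $\Theta^3$. It is definable in the structure of restricted analytic functions, so (ii) follows as before.

For (i) and (iii), put $\omega=(\theta,\theta')$, and let $F_x(\omega)$ denote any coordinate of $f_\theta(x)-f_{\theta'}(x)$, for $x\in\operatorname{supp}P$. These functions, and the quotients $(F_x-F_{x'})/|x-x'|$, are holomorphic and uniformly bounded on a common complex neighborhood of $\Theta^2$.

Fix $\omega_0\in\Theta^2$. The ring of germs at $\omega_0$ is Noetherian, so the ideal generated by all the $F_x$ is generated by finitely many of them, say $G_1,\dots,G_q$. We use division with bounds (Gunning & Rossi, 1965, Section II.D). There is a smaller neighborhood of $\omega_0$ on which every bounded holomorphic $F$ with germ in this ideal can be written as
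$$F=\sum_i h_iG_i,\qquad \sup|h_i|\le C\sup|F|,$$
with $h_i$ holomorphic. The last supremum is over the original neighborhood.

Apply this to $F_x$ and to the quotients. Near $\omega_0$, both the sup norm and the Lipschitz constant of $f_\theta-f_{\theta'}$ are at most $C\max_i|G_i(\omega)|$. Each $G_i$ is an evaluation at a point of $\operatorname{supp}P$, and every ball around that point has positive mass. The Lipschitz bound thus gives
$$\|f_\theta-f_{\theta'}\|\ge c\max_i|G_i(\omega)|.$$
Each coordinate of the normalized difference consequently has the form $\sum_i\alpha_ih_i(x,\omega)$ with bounded $\alpha_i$. By Cauchy's estimates, this is locally Lipschitz in $(\alpha,\omega)$, uniformly in $x$.

A finite cover of $\Theta^2$ now gives polynomial covering numbers for the normalized differences. Multiplying by $\Lambda_*$, which is Lipschitz in the parameter of $f^*$, and renormalizing preserves this property. This proves (i). The same estimates show that evaluation at finitely many inputs is bi-Lipschitz on $\mathcal M$. Its image is definable of dimension at most $m$, which proves (iii). □

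**Classes.** To obtain a common schedule, we group models into *classes*. Under A1, fix the loss, $d$, the number $N$ of inputs, $m$, and an integer $C$. The class consists of all such models with $\min_xP(x)\ge1/C$, outputs bounded by $C$, and constant $C$ in Lemma 1. We identify each $L^2(P)$ with $\mathbb R^{Nd}$ through $g\mapsto(\sqrt{P(x)}g(x))_x$. Countably many classes exhaust A1. Under A2, each model and loss forms its own class.

Let $\mathfrak B$ be the closure of the set of all local views in a class. By (i), closed bounded subsets of $\mathcal C$ are compact. Hence $\mathfrak B$ is compact and metrizable. Also, $A^i\to A$ exactly when every point of $A$ is a limit of points of $A^i$, and every subsequential limit of points of $A^i$ lies in $A$.

The family $\mathfrak B$ is invariant under $A\mapsto r(A-a)$ for $r>0$ and $a\in A$, because the sets in Eq. 5 are. It still satisfies (ii) and (iii). In particular, every subspace contained in a member of $\mathfrak B$ has dimension at most $m$.

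**Lemma 2.** *Let $\mathfrak B'\subset\mathfrak B$ be closed and invariant under dilations. Let $U$ be a relatively open subset containing all cones in $\mathfrak B'$. There is $H<\infty$ such that, for every $A\in\mathfrak B'$, at most $H$ intervals $[2^i,2^{i+1}]$ contain an $r$ with $rA\notin U$.*

*Proof.* Choose a dense sequence $w_l$ and weights $\alpha_l>0$ with $\sum_l\alpha_l(L_{w_l}+\|w_l\|)\le1$. The metric
$$\Delta(A,A')=\sum_l\alpha_l\,|\operatorname{dist}(w_l,A)-\operatorname{dist}(w_l,A')|$$
induces the topology of $\mathfrak B$. Every curve $r\mapsto rA$ has $\Delta$-length at most $1$.

The function $A\mapsto\sup_{1\le r\le2}\Delta(A,rA)$ is lower semicontinuous and vanishes only on cones. It is therefore at least some $\eta>0$ on the compact set $\mathfrak B'\setminus U$. Each exceptional $i$ forces length at least $\eta$ over $[2^i,2^{i+2}]$, so there are at most $2/\eta$ of them. □

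**The Gaussian step.** By (i) and Dudley's entropy bound, $W$ has a continuous version on $\mathcal C$, and $\|W\|_{\mathcal S}=\sup_{\mathcal S}|W|$ has all moments. By separability and continuity, this version is homogeneous, and $W(u+v)=W(u)+W(v)$ whenever $u,v,u+v\in\mathcal C$. Since $0\in A$, we have $\|v(A,W)\|\le2\|W\|_{\mathcal S}$ and $0\le\Gamma(A,W)\le\|W\|_{\mathcal S}^2$.

A continuous Gaussian process on a σ-compact metric space, whose increments have nonzero variance, almost surely has at most one maximizer (Kim & Pollard, 1990, Lemma 2.6). Thus $v(A,W)$ is almost surely unique. By compactness, $A^i\to A$ then implies $v(A^i,W)\to v(A,W)$ almost surely. It follows that $\gamma$ is continuous on $\mathfrak B$, and it is bounded by $\bar\gamma=\mathbb E\|W\|_{\mathcal S}^2$.

**Lemma 3.** *The walk on a cone $A$ satisfies*
$$\|S_k\|^2=\|S_{k-1}\|^2+2\sqrt{\delta_k}\,W_k(S_{k-1})+\delta_k\Gamma(A_k,W_k),\tag{8}$$
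*and, for every unit vector $e\in A$,*
$$\|S_k\|\ge\langle S_{k-1},e\rangle+\sqrt{\delta_k}\,W_k(e).\tag{9}$$

*Proof.* Put $Q(S)=\langle S_{k-1},S\rangle+\sqrt{\delta_k}W_k(S)$. For $S=S_{k-1}+\sqrt{\delta_k}v\in A$,
$$2Q(S)-\|S\|^2=\|S_{k-1}\|^2+2\sqrt{\delta_k}W_k(S_{k-1})+\delta_k\big(2W_k(v)-\|v\|^2\big).$$
So $S_k$ maximizes the left side over $A$. Optimality along its own ray gives $Q(S_k)=\|S_k\|^2$. The maximum therefore equals $\|S_k\|^2$, which is Eq. 8. The maximum along the ray through $e$ is $Q(e)_+^2$, which gives Eq. 9. □

## B PROOF OF THEOREM 2

We prove Eq. 7 for all $A\in\mathfrak B$, and simultaneously for any finite number of classes.

*Proof.* For a block $\pi$, let $c(\pi,A)$ be the left side of Eq. 7 divided by $\mathbb E\sum_k\delta_k$. This ratio is at most $\bar\gamma$, and it vanishes when $A$ is a subspace. It is continuous in $A$. Indeed, if $A^i\to A$, couple the walks using the same increments and the same $W_k$. Induction on $k$ and almost sure uniqueness give convergence of every step, and bounded convergence applies.

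Let $\mathfrak B_q$ consist of those $A\in\mathfrak B$ with $A+V=A$ for some $q$-dimensional subspace $V$. This family is invariant under recentering and dilation. It is closed, because orthonormal bases of such subspaces lie in the compact set $\mathcal S$. We have $\mathfrak B_0=\mathfrak B$ and $\mathfrak B_q=\emptyset$ for $q>m$. By downward induction on $q$, it suffices to prove the following claim.

> If $c(\pi,\cdot)\le\varepsilon$ on $\mathfrak B_{q+1}$, then some block $\pi'$ satisfies $c(\pi',\cdot)\le5\varepsilon$ on $\mathfrak B_q$.

**Step 1: far from its axis, a cone gains a symmetry.** We show that there is $R$ with the following property. If $A\in\mathfrak B_q$ is a cone invariant under a $q$-dimensional $V$, and $a\in A$ has $\operatorname{dist}(a,V)\ge R$, then $c(\pi,A-a)\le2\varepsilon$.

Otherwise, take counterexamples $(A^i,V^i,a_i)$ with $\operatorname{dist}(a_i,V^i)\to\infty$. We may assume $a_i\perp V^i$. Along a subsequence,
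$$V^i\to V,\qquad a_i/\|a_i\|\to e\perp V,\qquad A^i-a_i\to A'.$$
Given $y\in A'$, choose $y_i\in A^i-a_i$ with $y_i\to y$. For any real $s$ and all large $i$, the point
$$(1+s/\|a_i\|)(a_i+y_i)-a_i$$
lies in $A^i-a_i$, and these points converge to $y+se$. Thus $A'$ is invariant under $V\oplus\mathbb Re$, so $c(\pi,A')\le\varepsilon$. This contradicts continuity.

**Step 2: repetition handles cones.** Let $\pi^K$ consist of $K$ independent copies of $\pi$. Write a cone $A\in\mathfrak B_q$ as $V\oplus A^\perp$, where $A^\perp=A\cap V^\perp$. If $A^\perp=\{0\}$, then $c(\pi^K,A)=0$.

Otherwise, the maximization in Eq. 6 splits, and the component $Y_k$ of $S_k$ orthogonal to $V$ is the walk on $A^\perp$. Apply Eq. 9 with $e=Y_{k-1}/\|Y_{k-1}\|$, or with a fixed unit vector of $A^\perp$ when $Y_{k-1}=0$. This gives
$$\|Y_k\|\ge\|Y_{k-1}\|+\sqrt{\delta_k}\,g_k,$$
where the $g_k$ are independent standard normals, independent of the increments.

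Let $X_i$ be the sum of $\sqrt{\delta_k}g_k$ over the $i$th copy of $\pi$. The $X_i$ are independent, symmetric and nondegenerate, with a common law that depends only on $\pi$. Since norms are nonnegative, after $l$ copies
$$\|Y\|\ge\max_{0\le i\le l}(X_{i+1}+\dots+X_l).$$
The right side has the law of the running maximum of a symmetric random walk. Its probability $p_l$ of being less than $R$ therefore tends to zero. Each new copy of $\pi$ is independent of the past, so Step 1 gives
$$c(\pi^K,A)\le2\varepsilon+\frac{\bar\gamma}K\sum_{l<K}p_l\le3\varepsilon$$
for all large $K$, uniformly over the cones in $\mathfrak B_q$.

**Step 3: rescaling handles the other sets.** The set $U=\{A\in\mathfrak B_q:c(\pi^K,A)<4\varepsilon\}$ is relatively open and contains the cones. Let $H$ be given by Lemma 2, and obtain $\pi'$ by rescaling $\pi^K$ over $J$ scales.

The walk on $A$ with increments $4^{-i}\delta_k$ has the same sets $A_k$ as the walk on $2^iA$ with increments $\delta_k$. The probabilities proportional to $4^i$ cancel the factors $4^{-i}$. Therefore
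$$c(\pi',A)=\frac1J\sum_{i=1}^Jc(\pi^K,2^iA)\le4\varepsilon+\frac{\bar\gamma H}J\le5\varepsilon$$
for all large $J$. This proves the claim.

At each stage we only required $K$, and then $J$, to be sufficiently large. The construction can thus be carried out for finitely many classes at once, starting from their largest $m$. □

## C PROOF OF THEOREM 1

Enumerate the classes to be covered. Let $\pi_j$ satisfy Eq. 7 with $\varepsilon=1/j$ on the first $j$ classes. By dilation invariance, we may multiply its increments by a constant so that their sum is always at most $1/j$.

Consider an epoch of level $j$ that begins after $n$ examples, and index its iterates by $k=0,\dots,T$. Put $s_k=\delta_0+\dots+\delta_k$, so that $j\le s_T\le j+1$. The sequence of increments has finitely many possible outcomes. The epoch ends at time $n'=n+\sum_kb_k\ge(j+1)n$. Define its *charge* as
$$\sum_{k=1}^Tb_k\mathcal D(f_{k-1},f^*)+n'\mathcal D(f_T,f^*).\tag{10}$$
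The last term accounts for the first batch of the next epoch. Together, the charges account for every example except the first two.

**Lemma 4.** *Fix a class. For each $j$, the expected charge is bounded by a constant $C_j$, uniformly over models, targets, starting networks and $n\ge1$. If the class is among the first $j$, there are also $n_j$ and an open neighborhood $U_j$ of the cones in $\mathfrak B$ such that the expected charge is at most*
$$\frac m2\log j+C_0\tag{11}$$
*whenever $n\ge n_j$ and $\sqrt n\Lambda_*(\mathcal M-f^*)\in U_j$. The constant $C_0$ does not depend on $j$.*

*Proof.* **Moment bounds.** Condition on the increments. Write $f_{-1}$ for the starting network, and put $u_k=\sqrt n\Lambda_*(f_k-f^*)$. For $u\in\mathcal C$, define
$$\widehat W_k(u)=b_k^{-1/2}\sum_{(x,t)\in B_k}\big(\langle y,u(x)\rangle-\mathbb E\langle y,u(x)\rangle\big),\qquad y=\Lambda_*^{-1}(x)\big(t-\nabla\psi(f_{k-1}(x))\big),$$
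where the expectation is conditional on the past.

After symmetrization, and given the batch, this process is sub-Gaussian for the metric $(b_k^{-1}\sum|y|^2)^{1/2}\|u-u'\|_\infty$. Lemma 1(i) and chaining (van der Vaart & Wellner, 1996, Sections 2.2–2.3) give equicontinuity in probability on $\mathcal S$ and
$$\mathbb E\|\widehat W_k\|_{\mathcal S}^4\le C\,\mathbb E|y|^4\le C'.\tag{12}$$

Up to a constant, the objective in Eq. 2 equals
$$\mathcal D(f,f^*)+(\lambda_k-1)\mathcal D(f,f_{k-1})-b_k^{-1/2}\widehat W_k\big(\Lambda_*(f-f^*)\big).\tag{13}$$
Comparing $f_k$ with $f^*$ and using $\lambda_k\ge1$, we obtain
$$\|u_k\|\le C\left(\sqrt{\lambda_k-1}\,\|u_{k-1}\|+\delta_k^{-1/2}\|\widehat W_k\|_{\mathcal S}\right).$$
Since $\lambda_0=\delta_0=1$, the moment $\mathbb E\|u_0\|^4$ is bounded independently of $j$, $n$ and the starting network. By induction, every $\mathbb E\|u_k\|^4$ is bounded in terms of $j$ and the class. This proves the first assertion. It also makes the charges uniformly integrable for fixed $j$.

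**The limit on a cone.** Fix $j$. Take any sequence of models, targets and starting networks in the class, with $n\to\infty$, along which $\sqrt n\Lambda_*(\mathcal M-f^*)$ converges to a cone $A$.

For $k\ge1$, replacing $f_{k-1}$ by $f^*$ changes $y$ by at most $C\|u_{k-1}\|/\sqrt n$, by Lemma 1(i). By the first inequality in Eq. 12, applied to this difference, the change in $\widehat W_k$ tends uniformly to zero in probability. After the replacement, the processes are independent of one another and of $u_0$, and have covariance exactly $\langle u,u'\rangle$. Lindeberg's theorem and equicontinuity show that they converge to independent copies $W_k$ of $W$.

The $u_k$ are tight, because closed bounded subsets of $\mathcal C$ are compact. Pass to a subsequence along which all these variables converge jointly in law. Multiply Eq. 13 by $n\delta_k$ and expand $\psi$ to second order. The remainder vanishes uniformly for bounded $u$ and $u_{k-1}$, again by Lemma 1(i). Every point of $A$ is a limit of feasible points, so the limiting $u_k$ minimizes
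$$\frac{\delta_k}2\|u\|^2+\frac{s_{k-1}}2\|u-u_{k-1}\|^2-\sqrt{\delta_k}\,W_k(u)\qquad\text{over }u\in A.$$
Since $A$ is a cone, $S_k=s_ku_k$ maximizes $2\langle S_{k-1},S\rangle+2\sqrt{\delta_k}W_k(S)-\|S\|^2$ over $A$. By almost sure uniqueness, $S_k$ is the walk in Eq. 6. Its starting point is independent of the increments, and $\mathbb E\|S_0\|^2\le C$.

**The limiting charge.** Averaging over the increments, the expected charge converges to
$$\frac12\,\mathbb E\left[\sum_{k=1}^T\frac{\delta_k\|S_{k-1}\|^2}{s_{k-1}^2}+\frac{(1+s_T)\|S_T\|^2}{s_T^2}\right].\tag{14}$$
For $k\ge1$ we have $\delta_k\le1/j$, and also $s_T\ge j$. Hence
$$\frac{\delta_k}{s_{k-1}^2}\le\Big(1+\frac1j\Big)\Big(\frac1{s_{k-1}}-\frac1{s_k}\Big),\qquad\frac{1+s_T}{s_T^2}\le\Big(1+\frac1j\Big)\frac1{s_T}.$$
Take expectations in Eq. 8 given the increments, substitute into Eq. 14, and telescope. The result is at most
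$$\frac{1+1/j}2\left(\mathbb E\|S_0\|^2+\mathbb E\sum_{k=1}^T\frac{\delta_k\gamma(A_k)}{s_k}\right).\tag{15}$$

Now use $\gamma\le m+(\gamma-m)_+$. The first part contributes at most $m\log(j+1)$ to the sum. For the second, consider a copy of $\pi_j$ that begins when the partial sum is $s$, and let $D\le1$ be its total length. This copy is independent of the past. By Eq. 7, its conditional expected contribution is at most
$$\frac{\mathbb ED}{js}\le\frac2j\,\mathbb E\log\frac{s+D}s.$$
These contributions add up to at most $(2/j)\log(j+1)$. Thus Eq. 15 is at most $(m/2)\log j+C_0-1$, for a constant $C_0$ independent of $j$.

If no $n_j$ and $U_j$ existed, compactness would give a sequence of the kind just considered whose expected charges all exceed Eq. 11. This contradicts the bound on the limit. □

We can now complete the proof of Theorem 1.

*Proof.* Call an epoch *exceptional* if its starting time fails the conditions for Eq. 11. Starting times at least triple, so each dyadic interval contains at most two of their square roots. By Lemma 2, the number of exceptional epochs of level $j$ is bounded uniformly over models in the class and over targets. This bound does not depend on the epoch counts.

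Let $H_j$ be the product of this bound with $C_j$, maximized over the first $j$ classes. Choose the epoch counts so that
$$E_j\ge j\big(\log(j+1)+H_2+\dots+H_{j+1}\big).\tag{16}$$

Fix a model and a horizon $n$. Let $j_1\le\dots\le j_\nu$ be the levels of the epochs that begin before time $n$. Whether an epoch begins before $n$, and whether it is exceptional, are determined by earlier epochs. We may therefore apply Lemma 4 conditionally on the past of each epoch. The levels below the index of the model's class contribute $O(1)$. Uniformly in $f^*$, we obtain
$$\mathrm{Reg}_n(f^*)\le O(1)+\mathbb E\left[\frac m2\sum_{i=1}^{\nu}\log j_i+C_0\nu+\sum_{j=2}^{j_\nu}H_j\right].\tag{17}$$

An epoch of level $j$ multiplies time by at least $j$, so $\sum_{i<\nu}\log j_i\le\log n$. The levels form a deterministic sequence tending to infinity, and hence $\nu=o(\log n)$. Each level ends within a deterministically bounded time, so $j_\nu\to\infty$ as $n\to\infty$. Finally, $E_{j_\nu-1}\log2\le\log n$, and Eq. 16 gives
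$$\log j_\nu+\sum_{j=2}^{j_\nu}H_j\le\frac{\log n}{(j_\nu-1)\log2}=o(\log n).$$
All these estimates hold uniformly over realizations of the schedule. Substituting them into Eq. 17 proves Eq. 4. □

## D PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Assume $m\ge1$, since otherwise there is nothing to prove. A definable set of dimension $m$ has a coordinate projection with nonempty interior in $\mathbb R^m$. Evaluations are Lipschitz on $\mathcal M$ by Lemma 1(i). So $\mathcal M$ contains $K\asymp\varepsilon^{-m}$ networks at mutual distances at least $\varepsilon$.

Take $\varepsilon=n^{-1/2}\log n$, and draw $f^*$ uniformly from these networks. The function $\psi$ is strongly convex on bounded sets, so the Hellinger affinity between any two of the $n$-sample laws is at most $e^{-cn\varepsilon^2}$. Maximum likelihood therefore identifies $f^*$ with error probability at most $Ke^{-c\log^2n}=o(1)$.

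By Fano's inequality, the mutual information between $f^*$ and the sample is at least $(1-o(1))\log K=(m/2-o(1))\log n$. By the chain rule for relative entropy, the average regret of any sequential predictor is at least this mutual information. □

*Proof of Proposition 2.* Shrinking the output weights shows that $\mathcal M$ is star-shaped about $0$. Hence $\sqrt n\,\mathcal M$ converges to a closed cone $A$. The choice $v=(\alpha,-2\alpha,\alpha)$ and $c=(i-1,i,i+1)$ gives a spike of height $\alpha$ at input $i$. Thus $A$ contains all $N$ coordinate axes.

Let $\tilde f_n$ be a least-squares fit to $n$ examples. Comparison with $f=0$ shows that $\sqrt n\tilde f_n$ is tight. The empirical input frequencies converge, and the normalized noise satisfies the central limit theorem. As in Lemma 4, $\sqrt n\tilde f_n$ therefore converges in law to $v(A,W)$.

By Eq. 8 with $S_0=0$ and a unit increment,
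$$\|v(A,W)\|^2=\Gamma(A,W)\ge\max_{i\le N}g_i^2,$$
where the $g_i$ are the values of $W$ on the unit coordinate vectors. Fatou's lemma gives $\liminf_n2n\,\mathbb E\,\mathcal D(\tilde f_n,0)\ge\mathbb E\max_ig_i^2$. Summing over $n$ proves the claim. □
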